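# STOKES ELEMENTS ON CURVED HEXAHEDRA: DEGREE GAPS FOR $hp$-UNIFORM STABILITY, AND SINGULAR ISOPARAMETRIC PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous tensor product elements of degree $k$ for the velocity and $n$ for the pressure are studied on conforming meshes of curved quadrilaterals and hexahedra. The element maps are shape regular in $W^{2,\infty}$, but need not be close to multilinear maps. We show that a bounded gap $k-n$, depending only on the domain and the shape constant, gives an inf-sup constant independent of the mesh and of both degrees. With Nitsche's boundary treatment this holds on every such mesh. With strongly imposed no-slip conditions it holds exactly under a combinatorial condition, which is automatic on $C^1$ domains. For element maps of degree $m$ the gap $m$ suffices, with Nitsche's method or with a boundary layer of cells. For $n=1$ in three dimensions this gap is sharp: on a suitable valid mesh of degree $m$, velocities of degree $m$ leave a spurious pressure. Hence isoparametric Taylor–Hood elements of any degree can be singular. An application is a degree-independent superconvergence estimate for Stokes control on smooth domains, under the usual condition on the active set.

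**Key words.** Stokes equations, inf-sup condition, $hp$ finite elements, curved hexahedra, Taylor–Hood elements, optimal control.

**AMS subject classifications.** 65N30, 65N12, 76D07, 49M25

## 1. Introduction

Our starting point is the optimal control problem

$$\text{minimize }\ \tfrac12\|v-v_d\|^2+\tfrac\nu2\|q\|^2 \tag{1.1}$$

subject to

$$-\Delta v+\nabla p=f+q,\quad \nabla\cdot v=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\Gamma, \tag{1.2}$$

$$a\le q\le b\quad\text{a.e. in }\Omega. \tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz domain with boundary $\Gamma$. The data are $\nu>0$, $f,v_d\in L^\infty(\Omega)^d$ and vectors $a\le b$. Norms and inner products without subscript are those of $L^2$.

Rösch and Vexler [13], extending Meyer and Rösch [12], showed that piecewise constant controls can be post-processed to second order accuracy. They aimed at a theory for general Stokes elements, and reduced the matter to approximation properties and an inf-sup condition. For reasons of regularity, their three-dimensional domains are convex polyhedra with edge openings below $2\pi/3$. Smooth domains have the required regularity, but call for curved cells. If accuracy is gained by raising the degree, these cells stay large and strongly curved. This leads to the question of which hexahedral pairs are stable on such meshes.

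For the Taylor–Hood pairs $\mathcal Q_k/\mathcal Q_{k-1}$ of fixed degree, we refer to Bercovier and Pironneau [2], Stenberg [15], and Zulehner [18]. In three dimensions these results concern parallelepipeds. Matthies and Tobiska [11] treat discontinuous pressures on multilinear cells. For curved simplices of fixed degree, [19] reduces stability to that on a straight-sided mesh.

The dependence on the degree was studied by Stenberg and Suri [16] and by Bernardi and Maday [4]. On the cube, [4] obtains uniform constants for pressures of total degree $k-1$, and for a degree gap proportional to $k$. Schieweck [14] proves uniformity in mesh size and degree for discontinuous pressures on sufficiently fine multilevel grids. The closest results for curved cells are the planar families of Chilton and Suri [6] and of Ainsworth and Coggins [1]. We know of no corresponding result for strongly curved hexahedra.

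In this paper we show that curvature can be paid for by a bounded number of additional velocity degrees, and that some payment is unavoidable. The elements are the usual ones, mapped componentwise. The positive result holds on all shape regular meshes for Nitsche's method. For strong boundary conditions we identify the meshes on which it holds. On the remaining meshes we find the exact order of the inf-sup constant, for polynomial element maps and a large enough gap.

Our test functions are derivatives of a polynomial approximation of the element maps along fields tangent to all faces of the mesh. Tangential test functions already occur in [2, 15, 18]. The form used here needs no exact quadrature rule, which is what confines [18] to parallelepipeds.

Section 2 contains the discretization and the main results. Tools on polynomials are provided in Section 3, and stability is analyzed in Section 4. In Section 5 we verify the assumptions and return to the control problem. The singular meshes are constructed in Section 6.

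## 2. Discretization and stability results

Let $\hat T=[0,1]^d$. A mesh $\mathcal T_h$ is a finite family of cells $T=F_T(\hat T)$ with disjoint interiors and union $\bar\Omega$. We set $h_T=\operatorname{diam}T$. A *face* is the image of a face of $\hat T$ of any dimension, from a vertex up to the cell itself. Faces of dimension $d-1$ are *facets*. The following two assumptions are made throughout.

**(A1)** Two cells $T,T'$ are disjoint or meet in a common face, and there $F_{T'}^{-1}\circ F_T$ is an isometry between faces of $\hat T$. The boundary $\Gamma$ is a union of facets.

**(A2)** The maps $F_T\in W^{2,\infty}(\hat T)^d$ are injective, and for some $\sigma\ge1$

$$|\partial_iF_T|\le\sigma h_T,\qquad|\partial_i\partial_jF_T|\le\sigma h_T,\qquad J_T:=|\det DF_T|\ge h_T^d/\sigma .$$

The bound on the second derivatives is of order $h_T$, not $h_T^2$. Thus cells need not become flat as they become small. As usual, the cells around a vertex are bounded in number and comparable in size. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega$ and $\sigma$.

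Let $\mathcal Q_k$ be the polynomials of degree at most $k$ in each variable, and put

$$\mathcal S_k=\{u\in C(\bar\Omega):u\circ F_T\in\mathcal Q_k\text{ for all }T\},$$

$$W_k=\mathcal S_k^d,\qquad V_k=W_k\cap H_0^1(\Omega)^d,\qquad L_n=\Big\{p\in\mathcal S_n:\int_\Omega p=0\Big\}.$$

On $V_k$ we have $(v,\nabla p)=-(\nabla\cdot v,p)$. On $W_k$, the form $(v,\nabla p)$ is the pressure coupling of Nitsche's method. We define

$$|||v|||^2=\|\nabla v\|^2+\sum_T\frac{n^2}{h_T}\|v\|_{L^2(T\cap\Gamma)}^2,\qquad
\beta_W(k,n)=\inf_{p\in L_n}\sup_{v\in W_k}\frac{(v,\nabla p)}{|||v|||\,\|p\|}.$$

For bounded $k/n$ this norm is equivalent to the usual Nitsche norm. Replacing $W_k$ by $V_k$ gives the standard inf-sup constant $\beta_V(k,n)$.

The next assumption says that degree $m$ resolves the geometry up to a fixed tolerance $\varepsilon_0\in(0,1]$.

**(A3)$_m$** There is $\Phi\in W_m$ such that $\Phi_T=\Phi\circ F_T$ satisfies

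$$|\partial_i(\Phi_T-F_T)|\le\varepsilon_0h_T,\qquad|\partial_i\partial_j\Phi_T|\le\sigma h_T\qquad\text{for all }T.$$

We say that the mesh *has degree $m$* if $F_T\in\mathcal Q_m^d$ for all $T$. Then (A3)$_m$ holds with $\Phi(x)=x$, however distorted the cells are.

Strong boundary conditions involve the combinatorics of the mesh. For a face $\omega$ with $\dim\omega<d$, let

$$\kappa_\omega=\min\{\dim\omega^+-\dim\omega-1:\ \omega^+\supsetneq\omega\text{ is a face},\ \omega^+\not\subset\Gamma\},\qquad\kappa=\max_\omega\kappa_\omega .$$

Then $0\le\kappa\le d-1$. For $d=3$, the condition $\kappa=0$ means that each vertex lies on an edge not contained in $\Gamma$, and each edge lies in a facet not contained in $\Gamma$. It holds if $\Gamma$ is of class $C^1$. It also holds under the following boundary layer assumption, see Lemma 5.1.

**(A4)** For every cell $T$, the set $T\cap\Gamma$ is empty or a single facet.

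THEOREM 2.1. *There are $\varepsilon_0,\beta_0>0$ and $n_0\in\mathbb N$, depending only on $\Omega$ and $\sigma$, with the following property. Assume (A3)$_m$ for some $m\ge1$, and let $n\ge1$ and $k\ge n+m$. Then*

$$\beta_W(k,n)\ge\beta_0 .$$

*Moreover, $\beta_V(k,n)\ge\beta_0$ in each of these cases:*

(i) *(A4) holds;*

(ii) *$\kappa=0$ and $n\ge n_0$;*

(iii) *$\kappa=0$ and $k\ge n+m+2$.*

The case $m=1$, $k=n+1$ is the Taylor–Hood pair on cells close to multilinear ones, with a tolerance independent of the degree. For arbitrary cells, (A3)$_m$ can be eliminated.

THEOREM 2.2. *There is an integer $s$, depending only on $\Omega$ and $\sigma$, such that for every mesh satisfying (A1), (A2) and all $n\ge1$, $k\ge n+s$,*

$$\beta_W(k,n)\ge\beta_0,\qquad\text{and}\qquad\beta_V(k,n)\ge\beta_0\ \text{ if }\kappa=0 .$$

*If $\kappa\ge1$, then $\beta_V(n+s',n)\to0$ as $n\to\infty$, for every fixed $s'\ge1$.*

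THEOREM 2.3. *Let the mesh have degree $m$, and let $n\ge1$ and $k\ge n+(d+1)m+1$. Then, with constants depending only on $\Omega$, $\sigma$ and $m$,*

$$c\Big(\frac{k-n}k\Big)^{\kappa/2}\le\beta_V(k,n)\le C\Big(\frac{k-n}k\Big)^{\kappa/2}.$$

The next result shows that the gap has to depend on the geometry.

THEOREM 2.4. *For every $m\ge1$ there are a Lipschitz domain $\Omega\subset\mathbb R^3$, a mesh of degree $m$ satisfying (A1), (A4) and, for some $\sigma$, (A2), and a pressure $0\ne p\in L_1$ such that*

$$(v,\nabla p)=0\qquad\text{for all }v\in W_m .$$

*In particular, $\beta_W(m,n)=\beta_V(m,n)=0$ for all $n\ge1$.*

This pressure is affine in the reference coordinates of each cell. With exact integration, it is therefore a spurious mode for the isoparametric versions of three classical pairs: Taylor–Hood ($m\ge2$), $\mathcal Q_m$ with mapped discontinuous $\mathcal P_{m-1}$ ($m\ge2$), and $\mathcal Q_m$ with discontinuous $\mathcal Q_{m-2}$ ($m\ge3$).

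REMARK 2.5. *Theorem 2.4 shows that the condition $k\ge n+m$ is sharp for $n=1$. We do not claim sharpness for each $n\ge2$. Strong boundary conditions with $n<n_0$ and $k<n+m+2$ are covered only under (A4). The proofs give no numerical values for $\varepsilon_0$, $n_0$ and $s$.*

To discretize (1.1)–(1.3), we use $V_k\times L_n$ for the state and the adjoint state. The controls are piecewise constant on the images of a subdivision of each reference cube into congruent cubes. Let $H$ be the largest diameter of these control cells. We denote the optimal controls by $\bar q,\bar q_H$ and the associated adjoint velocities by $\bar w,\bar w_h$. Recall that $\bar q=\Pi_{[a,b]}(-\bar w/\nu)$, where $\Pi_{[a,b]}$ is the componentwise projection. We use a version of the active set condition of [12, 13].

**(A5)** Let $K_1$ be the union of the control cells on which one of the functions $\bar w_i+\nu a_i$, $\bar w_i+\nu b_i$ takes both signs. Then $|K_1|\le c_*H$.

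Let $(Sg,S^pg)$ be the Stokes solution with force $g$. Its best approximation is measured by

$$\eta=\sup_{\|g\|=1}\ \inf_{(v,p)\in V_k\times L_n}\big(\|\nabla(Sg-v)\|+\|S^pg-p\|\big).$$

THEOREM 2.6. *Let $\Gamma$ be of class $C^3$, let $n\ge1$ and $k\ge n+s$, and assume (A5). Then*

$$\|\bar q-\Pi_{[a,b]}(-\bar w_h/\nu)\|\le C(H^2+\eta^2),$$

*where $C$ depends only on $\Omega$, $\sigma$, $c_*$ and the data of the problem.*

## 3. Results from the theory of polynomials

Let $\mathcal P_n$ be the polynomials of degree at most $n$ on $I=(0,1)$. A superscript $0$ on a polynomial space indicates zero boundary values. We use the Markov inequality $\|u'\|\le Cn^2\|u\|$ on $\mathcal P_n$, in $L^2$ and in $L^\infty$.

Let $\ell_i$ be the Legendre polynomials on $I$ with $\ell_i(0)=1$. The kernels

$$K_0^n=\sum_{i=0}^n(2i+1)\ell_i=\frac{n+1}{2x}(\ell_n-\ell_{n+1}),\qquad K_1^n(x)=K_0^n(1-x)$$

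represent evaluation at $0$ and $1$ on $\mathcal P_n$. They have norm $n+1$, so that

$$|u(0)|,\ |u(1)|\le(n+1)\|u\|\qquad\text{for }u\in\mathcal P_n. \tag{3.1}$$

For $n\ge1$ put

$$\gamma=\frac1{n(n+2)},\qquad\tau=\frac{(-1)^{n+1}}{n+1},\qquad e_0=\gamma(K_0^n+\tau K_1^n),\qquad e_1(x)=e_0(1-x).$$

Since $K_0^n(1)=(-1)^n(n+1)$, we have $e_0(0)=1$ and $e_0(1)=0$. The two formulas for $K_0^n$ give

$$(u,e_0)=\gamma\big(u(0)+\tau u(1)\big)\ \text{ for }u\in\mathcal P_n,\qquad\|e_0\|^2=\gamma,\qquad\|xe_0\|\le Cn^{-3/2}. \tag{3.2}$$

LEMMA 3.1. *For $r\ge1$ there are $H_r,X_r\in\mathcal P_{2r+1}$, vanishing together with their derivatives at $1$, such that*

$$H_r(0)=X_r'(0)=1,\qquad H_r'(0)=X_r(0)=0,\qquad\|H_r\|\le Cr^{-1},\qquad\|X_r\|\le Cr^{-3}.$$

*Proof.* With $x=\sin^2\theta$, the Fejér kernel $\varphi(x)=\sin^2(r\theta)/(r^2\sin^2\theta)$ belongs to $\mathcal P_{r-1}$. It satisfies $\varphi(0)=1$ and $0\le\varphi\le\min\{1,(r^2x)^{-1}\}$. Put $u=(1-x)^2\varphi^2$, $X_r=xu$ and $H_r=u-u'(0)X_r$. The bounds follow by integration, since $|u'(0)|\le Cr^2$. □

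For the rest of this section let $n\ge4$. We fix $X=X_{\lfloor n/2\rfloor}\in\mathcal P_{n+1}^0$ and $\chi=X'$. Then

$$\chi(0)=1,\qquad\chi(1)=0,\qquad\|X\|\le Cn^{-3},\qquad\|\chi\|\le Cn^{-1}. \tag{3.3}$$

Let $p\in\mathcal Q_n$, and let $\omega$ be a face of $\hat T$ of codimension $j\ge0$. After a symmetry of the cube, $\omega=\{x_1=\dots=x_j=0\}$. Let $p_\omega$ be the $L^2(\omega)$-projection of $p|_\omega$ onto $\mathcal Q_n^0(\omega)$. For a vertex this is the value of $p$. We set

$$e_\omega=\prod_{i\le j}e_0(x_i),\qquad g_\omega=p_\omega\prod_{i\le j}\chi(x_i),\qquad|p|_\omega=n^{-j}\|p_\omega\|_{L^2(\omega)} .$$

LEMMA 3.2. *The quantities $\|p\|^2$ and $\sum_\omega|p|_\omega^2$ are equivalent, uniformly in $n$. If $w\in W^{1,\infty}(\hat T)$ and $w\ge w_0>0$, then*

$$(wg_\omega,p)\ge c|p|_\omega^2-C|p|_\omega\Big(\sum_{\omega'\supsetneq\omega}|p|_{\omega'}+n^{-1/2}\|p\|\Big), \tag{3.4}$$

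*with constants depending only on $w_0$ and $\|w\|_{W^{1,\infty}}$.*

*Proof.* By (3.2), $e_0$ and $e_1$ are orthogonal to $\mathcal P_n^0$. Hence $u-u(0)e_0-u(1)e_1$ is the projection of $u\in\mathcal P_n$ onto $\mathcal P_n^0$. Applying this in each variable gives

$$p=\sum_{\omega'}e_{\omega'}p_{\omega'}.$$

The equivalence follows from this identity, (3.1) and (3.2). Note also that $\|g_\omega\|\le C|p|_\omega$.

We insert the identity into $(wg_\omega,p)$. The terms with $\omega'\supsetneq\omega$ are bounded by the Cauchy–Schwarz inequality.

For $\omega'=\omega$, we replace $w$ by its restriction to $\omega$. By the last estimate in (3.2), the error is at most $Cn^{-1/2}|p|_\omega^2$. Since $(\chi,e_0)=\gamma$, the remaining term equals $\gamma^j\int_\omega wp_\omega^2\ge c|p|_\omega^2$.

If $\omega\not\subset\omega'$, some facet, say $\{x_i=0\}$, contains $\omega'$ but not $\omega$. The function $g_\omega$ vanishes on this facet. For $u\in\mathcal P_n$ with $u(0)=0$, (3.1) and (3.2) yield in one variable

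$$|(wu,e_0)|\le|w(0)\gamma\tau u(1)|+C\|u\|\,\|xe_0\|\le Cn^{-1/2}\|u\|\,\|e_0\|.$$

Integrating first in $x_i$, we see that such a term is at most $Cn^{-1/2}|p|_\omega|p|_{\omega'}$. □

The next lemma is a statement on interpolation between polynomial spaces, of the type studied by Bernardi, Dauge, and Maday [3]. We include a proof. Averaging over homotheties in order to preserve polynomials is familiar from Costabel and McIntosh [8].

LEMMA 3.3. *There are a basis $\psi_0,\dots,\psi_{n-2}$ of $\mathcal P_n^0$ and numbers $\mu_i\ge\mu_0=1$ such that*

$$c\sum c_i^2\le\Big\|\sum c_i\psi_i\Big\|^2\le C\sum c_i^2,\qquad\Big\|\sum c_i\psi_i'\Big\|^2\le C\sum\mu_i^2c_i^2$$

*for all coefficients $c_i$. For $i\ge1$ we have $\psi_i=\Theta_i'$, with mutually orthogonal $\Theta_i\in\mathcal P_{n+1}^0$ of norm $1/\mu_i$.*

*Proof.* Let $Z=\mathcal P_{n+1}\cap H_0^2(I)$. Choose an orthonormal basis $\Psi_1,\dots,\Psi_{n-2}$ of $Z$ with $(\Psi_i'',\Psi_j'')=\mu_i^4\delta_{ij}$. The Poincaré inequality gives $\mu_i\ge1$. We claim that, uniformly in $n$,

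$$\|U'\|^2\simeq\sum\mu_i^2c_i^2\qquad\text{for }U=\sum c_i\Psi_i. \tag{3.5}$$

The derivatives of elements of $Z$ are exactly the elements of $\mathcal P_n^0$ with mean zero. Hence (3.5) implies the lemma, with $\Theta_i=\Psi_i/\mu_i$ and $\psi_0=x(1-x)$.

To prove (3.5), define

$$\mathcal K(t)^2=\inf_{W\in H_0^2(I)}\big(\|U-W\|^2+t^4\|W''\|^2\big),$$

and define $\mathcal K_n(t)\ge\mathcal K(t)$ in the same way with $W\in Z$. The identity $[H_0^2,L^2]_{1/2}=H_0^1$, see [10, Chapter 1], and a direct computation give

$$\int_0^\infty\mathcal K(t)^2\frac{dt}{t^3}\simeq\|U'\|^2,\qquad
\int_0^\infty\mathcal K_n(t)^2\frac{dt}{t^3}=\sum c_i^2\int_0^\infty\frac{t\mu_i^4\,dt}{1+t^4\mu_i^4}=\frac\pi4\sum\mu_i^2c_i^2 .$$

For $t<16n^{-2}$ we use $\mathcal K_n(t)\le t^2\|U''\|\le Ct^2n^2\|U'\|$. For $t>1$ we use $\mathcal K_n(t)\le\|U\|$. These ranges contribute at most $C\|U'\|^2$. It remains to show $\mathcal K_n(t)\le C\mathcal K(t)$ for $16n^{-2}\le t\le1$.

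Fix $\phi\in C_c^\infty(I)$ with integral one. With $y=(1-t)x+tz$, set

$$M_tu(x)=\int_0^1\big(u(y)+(x-y)u'(y)\big)\phi(z)\,dz=\int_0^1u(y)\big(2\phi(z)-(x-z)\phi'(z)\big)\,dz .$$

By the first formula, $M_t$ reproduces affine functions and does not raise degrees. The variable $y$ ranges over an interval $I_x\subset[0,1]$ of length $t$ containing $x$. Substituting $y$ for $z$ in the second formula and differentiating the kernel, we obtain

$$|(M_tu)^{(j)}(x)|\le Ct^{-j-1/2}\|u\|_{L^2(I_x)},\qquad j=0,1,2. \tag{3.6}$$

Let $r=\lceil t^{-1/2}\rceil\le n/2$. Define $A_tu$ by subtracting from $M_tu$ the polynomial $(M_tu)(0)H_r+(M_tu)'(0)X_r$ and its analogue at $x=1$. Then $A_t$ maps $\mathcal P_{n+1}$ into $Z$. From (3.6), Lemma 3.1 and the Markov inequality,

$$\|A_tu\|+t^2\|(A_tu)''\|\le C\|u\|\qquad\text{for }u\in L^2(I).$$

Now let $W\in H_0^2(I)$. Apply (3.6) at the point $x$ to $W$ minus its affine Taylor polynomial at $x$. This difference has norm at most $t^2\|W''\|_{L^2(I_x)}$ on $I_x$, and the Taylor polynomial is zero for $x=0,1$. Therefore

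$$\|W-A_tW\|+t^2\|(A_tW)''\|\le Ct^2\|W''\|.$$

Splitting $U=(U-W)+W$ and using $A_tU\in Z$ as a competitor, we get $\mathcal K_n(t)\le C\mathcal K(t)$. □

We say that a polynomial field $\xi$ on $\hat T$ has *order $l$* if each $\xi_i$ has degree at most $l+1$ in $x_i$ and at most $l$ in the other variables, and vanishes for $x_i\in\{0,1\}$. Such a field is tangent to every face of $\hat T$.

LEMMA 3.4. *Let $u\in\mathcal Q_n^0$ and $\Lambda\ge1$. Then $u=\nabla\cdot\xi+g$, where $\xi$ has order $n$, vanishes on $\partial\hat T$, and*

$$\|\xi\|_{H^1}+\Lambda\|\xi\|+\Lambda^{-1}\|g\|_{H^1}\le C\|u\|.$$

*Proof.* The inequalities of Lemma 3.3 carry over to tensor products. Write $u=\sum_\alpha c_\alpha\prod_j\psi_{\alpha_j}(x_j)$, so that $\sum c_\alpha^2\le C\|u\|^2$. Put $\mu_\alpha=\max_j\mu_{\alpha_j}$, and let $g$ collect the terms with $\mu_\alpha\le\Lambda$. Then $\|g\|_{H^1}\le C\Lambda\|u\|$.

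For each remaining $\alpha$, choose an index $i(\alpha)$ attaining the maximum. Then $\alpha_{i(\alpha)}\ge1$, and we can set

$$\xi_i=\sum_{i(\alpha)=i}c_\alpha\Theta_{\alpha_i}(x_i)\prod_{j\ne i}\psi_{\alpha_j}(x_j).$$

We have $\nabla\cdot\xi=u-g$. Summing over the same indices, $\|\xi_i\|^2\le C\sum c_\alpha^2/\mu_\alpha^2$ and $\|\partial_j\xi_i\|^2\le C\sum c_\alpha^2\mu_{\alpha_j}^2/\mu_\alpha^2$. □

## 4. Stability properties

In this section we prove Theorems 2.1 and 2.3. Until it is fixed in the proof of Theorem 2.1, $\varepsilon_0\le1$ is a parameter. The constants do not depend on it, and they depend on $m$ only where this is stated.

For $p\in L_n$ we write $\hat p_T=p\circ F_T$, and

$$\mathcal R=\sup_v\frac{(v,\nabla p)}{|||v|||},$$

where $v$ ranges over the space under consideration, $W_k$ or $V_k$. We abbreviate

$$\langle a_T\rangle=\Big(\sum_Th_T^da_T^2\Big)^{1/2},\qquad[\xi]=\|\xi\|_{H^1(\hat T)}+n\|\xi\|_{L^2(\partial\hat T)} .$$

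Thus $\|p\|\simeq\langle\|\hat p_T\|\rangle$.

Two standard facts are needed. First, on a bounded Lipschitz domain the divergence has a bounded right inverse from the $L^2$ functions of mean zero into $H_0^1$, see [9, Chapter I]. Second, local averaging in the manner of Clément [7] gives an operator $I_h:H_0^1(\Omega)^d\to V_1$ with

$$\|\nabla I_hu\|^2+\sum_Th_T^{-2}\|u-I_hu\|_{L^2(T)}^2\le C\|\nabla u\|^2. \tag{4.1}$$

A family $\xi=(\xi^T)$ of fields of order $l$ is called *compatible* if the fields $(DF_T\xi^T)\circ F_T^{-1}$ agree on common faces. Under (A3)$_m$, we associate with it the velocity $v_\xi$ given by

$$v_\xi\circ F_T=\sum_i\xi_i^T\,\partial_i\Phi_T .$$

LEMMA 4.1. *Assume (A3)$_m$, and let $\xi$ be compatible of order $l$. Then $v_\xi\in W_{l+m}$ and $|||v_\xi|||\le C\langle[\xi^T]\rangle$. If $\xi$ vanishes on the facets in $\Gamma$, then $v_\xi\in V_{l+m}$. On each cell, also without compatibility,*

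$$\big|(v_\xi,\nabla p)_T-(J_T\xi^T,\nabla\hat p_T)\big|\le C\varepsilon_0h_T^d\|\xi^T\|\,\|\nabla\hat p_T\|, \tag{4.2}$$

$$\big|(v_\xi,\nabla p)_T+(J_T\nabla\cdot\xi^T,\hat p_T)\big|\le Ch_T^d\big(\varepsilon_0[\xi^T]+\|\xi^T\|\big)\|\hat p_T\|. \tag{4.3}$$

*If $\Phi(x)=x$, the left side of (4.2) is zero.*

*Proof.* The polynomial $\partial_i\Phi_T$ has degree at most $m-1$ in $x_i$ and at most $m$ in the other variables. Hence $\xi_i^T\partial_i\Phi_T\in\mathcal Q_{l+m}^d$. On a common face, $v_\xi$ is the derivative of the continuous function $\Phi$ along a single-valued tangent field. So $v_\xi$ is continuous. The norm estimate follows by scaling.

By the chain rule,

$$(v_\xi,\nabla p)_T=\big((J_TI+E_T)\xi^T,\nabla\hat p_T\big),\qquad E_T=J_T\,DF_T^{-1}D(\Phi_T-F_T).$$

Here $|E_T|\le C\varepsilon_0h_T^d$, which gives (4.2). For (4.3) we integrate by parts and use $|\nabla J_T|+|\nabla E_T|\le Ch_T^d$. Since $\xi^T$ is tangent to $\partial\hat T$, only $E_T$ contributes to the boundary term. That term is bounded by means of $\|\hat p_T\|_{L^2(\partial\hat T)}\le Cn\|\hat p_T\|$, which follows from (3.1). □

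We begin with pressures of bounded degree.

LEMMA 4.2. *For every $n\ge1$ there are $\varepsilon(n),c_n>0$, depending only on $n$, $\Omega$ and $\sigma$, with the following property. If (A3)$_m$ holds with $\varepsilon_0\le\varepsilon(n)$ and $k\ge n+m$, then $\beta_W\ge c_n$. If in addition (A4) holds or $k\ge n+m+2$, then $\beta_V\ge c_n$.*

*Proof.* In this proof constants may depend on $n$. We construct a compatible family with

$$(J_T\xi^T,\nabla\hat p_T)\ge ch_T^d\|\nabla\hat p_T\|^2,\qquad[\xi^T]\le C\|\nabla\hat p_T\|. \tag{4.4}$$

For $W_k$ we take the fields of order $n$

$$\xi_i^T=x_i(1-x_i)\,\partial_i\hat p_T. \tag{4.5}$$

This formula is invariant under the symmetries of the cube, and its restriction to a face involves only the values of $p$ on that face. So the family is compatible. Equivalence of norms on $\mathcal Q_n$ gives (4.4).

For $V_k$ with $k\ge n+m+2$ we take $\xi^T=\prod_jx_j(1-x_j)\,\nabla\hat p_T$. This field has order $n+2$, vanishes on $\partial\hat T$, and satisfies (4.4).

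Under (A4) we keep (4.5) in the cells that do not meet $\Gamma$. In the others, let $T\cap\Gamma$ correspond to $x_d=0$, write $x=(x',x_d)$, and put

$$\xi_i^T=x_d\,x_i(1-x_i)\,\partial_i\hat p_T(x',1)\quad(i<d),\qquad\xi_d^T=\lambda x_d(1-x_d)\,\partial_d\hat p_T .$$

This field has order $n$, vanishes for $x_d=0$, and equals (4.5) for $x_d=1$. A face lying in neither of these two facets meets $\Gamma$. It is therefore shared only by boundary cells, and they induce the same coordinate $x_d$ on it. Thus the family is compatible. Since $\|\partial_i\hat p_T-\partial_i\hat p_T(\cdot,1)\|\le C\|\partial_d\hat p_T\|$,

$$h_T^{-d}(J_T\xi^T,\nabla\hat p_T)\ge c\lambda\|\partial_d\hat p_T\|^2+c\|\nabla_{x'}\hat p_T\|^2-C\|\partial_d\hat p_T\|\,\|\nabla_{x'}\hat p_T\|.$$

A sufficiently large $\lambda$, the same in all cells, gives (4.4).

In all cases, (4.2) and (4.4) imply $\langle\|\nabla\hat p_T\|\rangle\le C\mathcal R$ if $\varepsilon_0$ is small. We finish with Verfürth's argument [17]. Choose $u\in H_0^1(\Omega)^d$ with $\nabla\cdot u=-p$ and $\|\nabla u\|\le C\|p\|$. By (4.1),

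$$\|p\|^2=(I_hu,\nabla p)+(u-I_hu,\nabla p)\le C\big(\mathcal R+\langle\|\nabla\hat p_T\|\rangle\big)\|p\|.\qquad\square$$

For large degrees we first control the slowly varying part of the pressure.

LEMMA 4.3. *For $\delta>0$ there is $k_\delta$, depending only on $\delta$, $\Omega$ and $\sigma$, such that for $k\ge k_\delta$ and every cellwise $H^1$ function $g$,*

$$|(g,p)|\le C(\mathcal R+\delta\|p\|)\,G,\qquad G=\langle\|g\circ F_T\|_{H^1}\rangle .$$

*The constant $C$ is independent of $\delta$.*

*Proof.* We may assume that $g$ has mean zero. It suffices to find $v\in V_{k_\delta}$ with $\|\nabla v\|\le CG$ and $\|\nabla\cdot v-g\|\le C\delta G$.

Choose $u\in H_0^1(\Omega)^d$ with $\nabla\cdot u=g$ and $\|\nabla u\|\le CG$. We correct the fluxes of $I_hu$ by facet bubbles. For a facet not contained in $\Gamma$, given by $x_1=0$ in both adjacent cells, multiply

$$(1-x_1)\prod_{j\ge2}\big(4x_j(1-x_j)\big)^r$$

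by the unit normal at the center of the facet. The normal is Lipschitz in the reference coordinates, with a constant depending on $\sigma$. For a sufficiently large fixed $r$, the flux of this bubble is therefore at least $ch_T^{d-1}$. Adding multiples of the bubbles to $I_hu$ gives $v_1\in V_{2r}$ with the same facet fluxes as $u$. By (4.1) and the trace inequality, $\|\nabla v_1\|\le CG$.

Write $A_F=|\det DF|\,DF^{-\top}$, so that $J_T(\nabla\cdot v)\circ F_T=A_{F_T}:\nabla(v\circ F_T)$. The functions

$$\rho_T=h_T^{-d}J_T\,(g-\nabla\cdot v_1)\circ F_T$$

have mean zero on $\hat T$. By (A2) and inverse estimates for the fixed degree $2r$, we have $\langle\|\rho_T\|_{H^1}\rangle\le CG$.

Now consider all pairs $(F,\rho)$ in which $F$ satisfies the inequalities of (A2) with $h_T=1$ and $F(0)=0$, while $\rho$ has mean zero and $\|\rho\|_{H^1}\le1$. They form a compact subset of $C^1(\hat T)^d\times L^2(\hat T)$. Given such a pair, choose $\zeta\in H_0^1(\hat T)^d$ with $\nabla\cdot\zeta=\rho$ and $\|\zeta\|_{H^1}\le C$. By the Piola identity, $z=DF\zeta/|\det DF|$ satisfies $A_F:\nabla z=\rho$. By density there is a polynomial field $z$, vanishing on $\partial\hat T$, with

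$$\|z\|_{H^1}\le C,\qquad\|A_F:\nabla z-\rho\|<\delta .$$

The second inequality is an open condition on $(F,\rho)$. So finitely many polynomials serve for all pairs. Let $k_\delta\ge2r$ bound their degrees.

In each cell with $\rho_T\ne0$, take the field $z$ belonging to $(F_T-F_T(0))/h_T$ and $\rho_T/\|\rho_T\|_{H^1}$, and set $v_2\circ F_T=h_T\|\rho_T\|_{H^1}z$. Put $v_2=0$ in the other cells. Then $v=v_1+v_2$ has the required properties. □

LEMMA 4.4. *There are $\varepsilon_*>0$ and $n_0$, depending only on $\Omega$ and $\sigma$, with the following property. If (A3)$_m$ holds with $\varepsilon_0\le\varepsilon_*$, and $n\ge n_0$, $k\ge n+m$, then $\beta_W\ge c$. If also $\kappa=0$, then $\beta_V\ge c$.*

*Proof.* Let $\Lambda\ge1$ and $\delta>0$, and suppose $n\ge\max\{4,k_\delta\}$. Since $p$ is continuous, $p_\omega$ and $|p|_\omega$ do not depend on the cell from which the face $\omega$ is viewed. Put

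$$N_j^2=\sum_Th_T^d\sum_{\omega\subset T,\ \operatorname{codim}\omega=j}|p|_\omega^2,\qquad j=0,\dots,d .$$

Lemma 3.2 gives $\|p\|\le C\sum_jN_j$. We estimate the $N_j$ in turn, using (3.4) with $w=h_T^{-d}J_T$.

*Cell interiors.* In each cell, apply Lemma 3.4 to the component $p_T\in\mathcal Q_n^0$ belonging to the face $\omega=T$. This gives $p_T=\nabla\cdot\xi^T+g\circ F_T$. The family $\xi$ is compatible, and $v_\xi\in V_k$. By (3.4),

$$cN_0^2-Cn^{-1/2}N_0\|p\|\le\sum_T(J_T\nabla\cdot\xi^T,\hat p_T)+(g,p).$$

By Lemma 4.1, the sum is at most $C\big(\mathcal R+(\varepsilon_0+\Lambda^{-1})\|p\|\big)N_0$. By Lemma 4.3, the last term is at most $C\Lambda(\mathcal R+\delta\|p\|)N_0$. Hence

$$N_0\le C\Lambda\mathcal R+C\big(\varepsilon_0+\Lambda^{-1}+\Lambda\delta+n^{-1/2}\big)\|p\|. \tag{4.6}$$

*Faces of codimension $j\ge1$.* For each such face $\omega$, choose a face $\omega^+\supset\omega$ of one dimension more. In the case of $V_k$ we choose $\omega^+\not\subset\Gamma$, which is possible since $\kappa=0$. In every cell containing $\omega^+$ we use reference coordinates with

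$$\omega=\{x_1=\dots=x_j=0\},\qquad\omega^+=\{x_2=\dots=x_j=0\},$$

chosen to agree on $\omega^+$. Define $\xi^\omega$ in these cells by

$$\xi_1^\omega=X(x_1)\chi(x_2)\cdots\chi(x_j)\,p_\omega,\qquad\xi_i^\omega=0\quad(i\ge2), \tag{4.7}$$

and by zero in all other cells.

The field has order $n$ and vanishes on every face that does not contain $\omega^+$. On faces containing $\omega^+$ it is single-valued, because (4.7) is symmetric in $x_2,\dots,x_j$ and $\chi(0)=1$. So it is compatible, and it vanishes on $\Gamma$ if $\omega^+\not\subset\Gamma$. In the cells containing $\omega^+$, (3.1), (3.3) and the Markov inequality give

$$\nabla\cdot\xi^\omega=g_\omega,\qquad\|\xi^\omega\|\le Cn^{-2}|p|_\omega,\qquad[\xi^\omega]\le Cn^2\|\xi^\omega\|\le C|p|_\omega .$$

Let $\xi=-\sum_\omega\xi^\omega$, so that $|||v_\xi|||\le CN_j$. Each $\omega$ is represented in at least one cell. The cells containing it are bounded in number and comparable in size. Therefore (4.3), (3.4) and the Cauchy–Schwarz inequality give

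$$(v_\xi,\nabla p)\ge cN_j^2-CN_j\Big(\sum_{i<j}N_i+(\varepsilon_0+n^{-1/2})\|p\|\Big). \tag{4.8}$$

Consequently,

$$N_j\le C\Big(\mathcal R+\sum_{i<j}N_i+(\varepsilon_0+n^{-1/2})\|p\|\Big). \tag{4.9}$$

*Conclusion.* From (4.6) and (4.9) we obtain, with $C_1$ depending only on $\Omega$ and $\sigma$,

$$\|p\|\le C_1\Lambda\mathcal R+C_1\big(\varepsilon_0+\Lambda^{-1}+\Lambda\delta+n^{-1/2}\big)\|p\|.$$

Choose $\varepsilon_*$ and $\Lambda$, then $\delta$, and then $n_0\ge\max\{4,k_\delta\}$, so that each of the four terms in parentheses is at most $1/(8C_1)$. □

*Proof.* (Theorem 2.1) Take $n_0$ from Lemma 4.4, and let $\varepsilon_0$ be the least of $1,\varepsilon_*,\varepsilon(1),\dots,\varepsilon(n_0)$. Use Lemma 4.2 for $n<n_0$ and Lemma 4.4 for $n\ge n_0$. In case (i) we have $\kappa=0$, by the elementary Lemma 5.1 below. □

Next we bound $\beta_V$ from above.

LEMMA 4.5. *Let $\kappa\ge1$. Suppose that, on every cell, $h_T^{1-d}A_{F_T}$ differs by at most $\epsilon_M$ in the maximum norm from a matrix with entries in $\mathcal Q_M$. If $2\le n<k$ and $k+M\le2n$, then*

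$$\beta_V(k,n)\le C\Big(\frac{k+M-n}n\Big)^{\kappa/2}+C\epsilon_M .$$

*Proof.* Choose $\omega$ with $\kappa_\omega=\kappa$, of codimension $j$. In each cell containing $\omega=\{x_1=\dots=x_j=0\}$ put

$$\hat p_T=\prod_{i\le j}\frac{e_0(x_i)}\gamma\ \prod_{i>j}x_i(1-x_i),$$

and let $p=0$ elsewhere. Then $p\in\mathcal S_n$. By (3.2), both $\|\hat p_T\|$ and the distance of $\hat p_T$ from the constants are of exact order $n^j$. Subtracting the mean of $p$ therefore changes its norm only by a bounded factor.

Let $v\in V_k$ and $\hat v=v\circ F_T$. All faces containing $\omega$ of dimension at most $\dim\omega+\kappa$ lie in $\Gamma$. Hence every partial derivative of $\hat v$ vanishes on the faces containing $\omega$ of dimension less than $\dim\omega+\kappa$. If $B$ is the approximating matrix, then $g=B:\nabla\hat v$ vanishes on these faces as well. It belongs to $\mathcal Q_N$ with $N=k+M$.

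Write $e_0/\gamma=K_0^N+D$. Then

$$\|K_0^N\|\le Cn,\qquad\|D\|\le\big((N+1)^2-(n+1)^2\big)^{1/2}+1\le C\big(n(N-n)\big)^{1/2}.$$

Expand the first product in $\hat p_T$. In $(g,\hat p_T)$, each factor $K_0^N(x_i)$ restricts $g$ to $x_i=0$. Thus all terms with fewer than $\kappa$ factors $D$ vanish, and

$$|(g,\hat p_T)|\le C\Big(\frac{N-n}n\Big)^{\kappa/2}\|g\|\,\|\hat p_T\|.$$

Adding the error caused by $B$, scaling, and summing over the cells gives the assertion. □

*Proof.* (Theorem 2.3) Constants may now depend on $m$. Put $\varrho=(k-n)/k$.

For the upper bound we may assume $\kappa\ge1$, since $\beta_V\le\sqrt d$. If $k+M\le2n$ with $M=(d-1)m$, we apply Lemma 4.5 with $\epsilon_M=0$. Otherwise $\varrho\ge c$, and there is nothing to prove.

For $n<n_0$ the lower bound follows from Lemma 4.2. For $n\ge n_0$ we take $\Phi(x)=x$ and modify (4.7). As in [4, 16], boundary values are removed by means of high Legendre modes.

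Let $n'=n+dm-1$ and $l=\min\{k-m,2n'+1\}$. Then $l-n'\ge2$ and $l-n'\ge c\varrho n$. Form

$$Z_{\rm e}=\frac{\sum(2i+1)\ell_i}{\sum(2i+1)},$$

summing over the even $i\in(n',l]$, and form $Z_{\rm o}$ in the same way from the odd $i$. Both equal $1$ at $x=0$, and their values at $x=1$ are $1$ and $-1$. Their squared norms are at most $C/(n(l-n'))$. Thus $Y=\chi-\frac12(Z_{\rm e}+Z_{\rm o})$ satisfies

$$Y\in\mathcal P_l^0,\qquad Y-\chi\perp\mathcal P_{n'},\qquad\|Y\|\le C\varrho^{-1/2}n^{-1}.$$

For a face $\omega$ of codimension $j\ge1$, choose $\omega^+\not\subset\Gamma$ as in the definition of $\kappa_\omega$. In the cells containing $\omega^+$, use coordinates agreeing on $\omega^+$ in which $\omega^+=\{x_{\kappa_\omega+2}=\dots=x_j=0\}$. In (4.7), replace $\chi(x_i)$ by $Y(x_i)$ for $2\le i\le\kappa_\omega+1$. As before, the new family is compatible and vanishes on $\Gamma$. It has order $l\le\min\{k-m,Cn\}$, and $[\xi^\omega]\le C\varrho^{-\kappa/2}|p|_\omega$.

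By Lemma 4.1, its pairing with $p$ on a cell equals $(\xi_1^\omega,J_T\partial_1\hat p_T)$. Since $J_T\partial_1\hat p_T\in\mathcal Q_{n'}$, this number is unchanged if each $Y$ is replaced by $\chi$. Hence (4.8) remains valid, and (4.9) holds with $C\varrho^{-\kappa/2}\mathcal R$ in place of $\mathcal R$. The conclusion of the proof of Lemma 4.4 now gives $\|p\|\le C\varrho^{-\kappa/2}\mathcal R$. □

## 5. Verification of the assumptions and application to the control problem

LEMMA 5.1. *If (A4) holds or $\Gamma$ is of class $C^1$, then $\kappa=0$.*

*Proof.* Only faces $\omega\subset\Gamma$ need attention. Fix a cell $T\supset\omega$. Under (A4), extend $\omega$ in the reference direction transversal to the facet $T\cap\Gamma$. The resulting face is not contained in $\Gamma$.

If $\Gamma$ is $C^1$, consider the faces of $T$ that contain $\omega$ and have one dimension more. At a point of $\omega$ their tangent spaces span $\mathbb R^d$. So they cannot all lie in $\Gamma$. □

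LEMMA 5.2. *There is $m_0$, depending only on $\Omega$ and $\sigma$, such that every mesh with (A1), (A2) satisfies (A3)$_{m_0}$.*

*Proof.* Let $\Phi_T$ be the tensor product Bernstein polynomial of $F_T$ of degree $m$. The Bernstein operator commutes with the symmetries of the cube and with restriction to faces. By (A1), the $\Phi_T$ define a function $\Phi\in W_m$.

Derivatives of $\Phi_T$ are Bernstein sums of difference quotients of $F_T$. Thus $|\partial_i\partial_j\Phi_T|\le\|\partial_i\partial_jF_T\|_{L^\infty}\le\sigma h_T$. Moreover, $\partial_i\Phi_T(x)$ is an average of $\partial_iF_T$ with respect to a probability measure whose mean distance from $x$ is at most $Cm^{-1/2}$. This gives $|\partial_i(\Phi_T-F_T)|\le Cm^{-1/2}h_T$, which is at most $\varepsilon_0h_T$ for large $m$. □

*Proof.* (Theorem 2.2) Take $s=m_0+2$ and apply Theorem 2.1. If $\kappa\ge1$, Lemma 4.5 gives $\limsup_{n\to\infty}\beta_V(n+s',n)\le C\epsilon_M$ for every $M$. By the Weierstrass theorem, we may take $\epsilon_M\to0$. □

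*Proof.* (Theorem 2.6) We follow the argument of [12, 13], with cell averages in place of values at barycenters. By Cattabriga's theorem [5], $S$ maps $L^r(\Omega)^d$ boundedly into $W^{2,r}(\Omega)^d$ for $1<r<\infty$. Hence $\bar w$ and $\bar q$ are Lipschitz, and $S$ maps $L^2$ boundedly into $H^1\cap L^\infty$.

By Lemma 5.1 and Theorem 2.2, $\beta_V\ge\beta_0$. Let $S_h$ be the discrete counterpart of $S$. Both operators are self-adjoint and uniformly bounded in $L^2$. Quasi-optimality and the Aubin–Nitsche argument [9, Chapter II] give $\|S-S_h\|\le C\eta^2$. Put $P_hq=S_h(S_h(q+f)-v_d)$, so that $\bar w_h=P_h\bar q_H$.

Let $R_H$ denote averaging over the control cells, and let $r_H=\Pi_{[a,b]}(-R_H\bar w/\nu)$. Then

$$(\nu r_H+\bar w,\bar q_H-r_H)\ge0,\qquad(\nu\bar q_H+P_h\bar q_H,r_H-\bar q_H)\ge0 .$$

Adding these inequalities and using the monotonicity of $P_h$, we find

$$\nu\|\bar q_H-r_H\|\le\|\bar w-P_hr_H\|\le C\|S(\bar q-r_H)\|+C\eta^2. \tag{5.1}$$

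On a control cell outside $K_1$, the projection acts affinely on the values of $-\bar w/\nu$. So $r_H=R_H\bar q$ there. On $K_1$ we have $|r_H-R_H\bar q|\le CH$. For $z=Sg$ with $\|g\|=1$, assumption (A5) yields

$$(\bar q-r_H,z)=(\bar q-R_H\bar q,z-R_Hz)+(R_H\bar q-r_H,z)\le CH^2+CH|K_1|\le CH^2 .$$

Thus $\|S(\bar q-r_H)\|\le CH^2$. Now (5.1) and the triangle inequality give $\|\bar w-\bar w_h\|\le C(H^2+\eta^2)$. The assertion follows because $\Pi_{[a,b]}$ is nonexpansive. □

## 6. An example with a spurious pressure

We prove Theorem 2.4. The domain is a thin closed tube. Its cross sections turn in such a way that their normal field, multiplied by a sign, is orthogonal to all continuous piecewise polynomials of degree $m$. We identify $\mathbb R^2$ with the plane $x_3=0$. The quantities $e_0,e_1,\gamma,\tau$ are those of Section 3 for the degree $m$.

**6.1. The normal field.** Let $\mathbf N_0,\mathbf N_1$ be a basis of $\mathbb R^2$. Define a matrix $M$ by

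$$M\mathbf N_0=\mathbf N_1,\qquad M\mathbf N_1=-\mathbf N_0-\frac2\tau\mathbf N_1 .$$

Then $\det M=1$ and $\operatorname{tr}M=2(-1)^m(m+1)$. The vectors $\mathbf N_i=M^i\mathbf N_0$ satisfy

$$2\mathbf N_i+\tau(\mathbf N_{i-1}+\mathbf N_{i+1})=0. \tag{6.1}$$

For $i=0,1,2$ and $x\in[0,1]$ put

$$\mathbf N(i+x)=e_0(x)\mathbf N_i+e_1(x)\mathbf N_{i+1}=M^i\mathbf N(x).$$

Extend $\mathbf N$ evenly to the circle $\mathbb T$ obtained from $[-3,3]$ by identifying the endpoints. We claim that

$$\int_{\mathbb T}\operatorname{sign}(t)\,u(t)\,\mathbf N(t)\,dt=0 \tag{6.2}$$

for every continuous $u$ on $\mathbb T$ that has degree at most $m$ between consecutive integers.

If $u$ vanishes at all integers, this follows from (3.2). It remains to check the hat functions. For the nodes $\pm1,\pm2$, (3.2) shows that the integral is $\pm\gamma$ times the left side of (6.1). For the nodes $0$ and $3$, the integrand is odd about the node. This proves (6.2).

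**6.2. The center line.** We need a continuous curve $P:[0,3]\to\mathbb R^2$, of degree at most $m$ between consecutive integers, with

$$P(0)=P(3)=0,\qquad P'\cdot\mathbf N\ge c>0,\qquad P(t)\ne0\ \text{ for }0<t<3. \tag{6.3}$$

Let $\pi_i$ be the orthogonal polynomials on $I$ for the weight $x(1-x)$. The orthogonal complement of $\mathcal P_m^0$ in $\mathcal P_m$ is spanned by $e_0,e_1$, and also by $\pi_{m-1},\pi_m$. Hence

$$\mathbf N=\pi_{m-1}\mathbf a+\pi_m\mathbf b\quad\text{on }[0,1]$$

for some basis $\mathbf a,\mathbf b$ of $\mathbb R^2$. Consecutive orthogonal polynomials are coprime. By Bézout's identity there is $B\in\mathcal P_{m-1}^2$ with $B\cdot\mathbf N=1$ on $[0,1]$.

Put $Q=M^{-\top}$. We define $P$ by $P(0)=0$ and $P'(i+x)=Q^iB_i(x)$, with $B_0,B_1,B_2\in\mathcal P_{m-1}^2$ chosen below. Then $(P'\cdot\mathbf N)(i+x)=(B_i\cdot\mathbf N)(x)$.

If $m$ is odd, take $B_0=B_2=B$ and $B_1=2(m+1)B$. The Cayley–Hamilton theorem gives $I+2(m+1)Q+Q^2=0$. Hence $P(3)=0$.

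If $m$ is even, let $\mathbf a^*$ satisfy $\mathbf a^*\cdot\mathbf a=1$ and $\mathbf a^*\cdot\mathbf b=0$. For real numbers $\theta_i$ take

$$B_i=B+(\theta_i+\theta_i^2\pi_{m-1})\mathbf a^*,\qquad\text{so that}\qquad B_i\cdot\mathbf N=1+\theta_i\pi_{m-1}+\theta_i^2\pi_{m-1}^2\ge\tfrac34 .$$

Since $\pi_{m-1}$ is odd about $1/2$, the vector $P(3)$ equals a fixed vector plus $\sum_i\theta_iQ^i\mathbf a^*$. By parity, $\mathbf b$ is a nonzero multiple of $(I+M)\mathbf N_0$. As $I+M$ is invertible and $\mathbf N_0$ is not an eigenvector of $M$, neither is $\mathbf b$. Therefore $\mathbf a^*$ and $Q\mathbf a^*$ are independent, and we can choose the $\theta_i$ with $P(3)=0$.

In both cases the first two conditions in (6.3) hold. For the third, replace $P$ by $P+\phi\,\mathbf z$, where $\phi(t)=\min\{t,1,3-t\}$ and $\mathbf z\in\mathbb R^2$ is small. It suffices to choose $\mathbf z$ outside the null set $\{-P(t)/\phi(t):0<t<3\}$.

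By (6.3),

$$\mathbf c(t)=\big(\operatorname{sign}(t)P(|t|),\ |t|\big),\qquad t\in\mathbb T,$$

is a simple closed curve in $\mathbb R^3$ with $\mathbf c'\cdot\mathbf N\ge c>0$.

**6.3. The mesh and the pressure.** Let $\mathbf e=(0,0,1)$ and

$$\Psi(t,y,z)=\mathbf c(t)+y\,\mathbf e\times\mathbf N(t)+z\,\mathbf e .$$

Then $\partial_y\Psi\times\partial_z\Psi=\mathbf N(t)$, and $\det D\Psi=\mathbf c'\cdot\mathbf N+O(|y|)$ is positive for small $|y|$. At integer $t$ the two one-sided Jacobians differ only in their first column. All their convex combinations are thus invertible, and $\Psi$ is locally bi-Lipschitz there too. Since $\mathbf c$ is injective, $\Psi$ is bi-Lipschitz on $\mathbb T\times\Sigma$, with $\Sigma=[-\delta,\delta]^2$ and $\delta$ small.

Let $\Omega$ be the interior of the image. Near a boundary point $\Psi(t_0,y_0,z_0)$, the Lipschitz function $\max\{|y|,|z|\}\circ\Psi^{-1}$ increases at a uniformly positive rate in the fixed direction $y_0\,\mathbf e\times\mathbf N(t_0)+z_0\mathbf e$. Hence $\Omega$ is a Lipschitz domain.

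Divide $\Sigma$ into a concentric square and four trapezoids, each with its bilinear parametrization. The images of their products with the six unit intervals of $\mathbb T$ form a mesh of degree $m$ with 30 cells. It satisfies (A1) and (A4), and (A2) for some $\sigma$.

Define $p\circ\Psi=|t|-p_0$, with the constant $p_0$ chosen so that $p$ has mean zero. Then $0\ne p\in L_1$, and

$$\det D\Psi\,(\nabla p)\circ\Psi=\operatorname{sign}(t)\,\mathbf N(t).$$

Let $v\in W_m$. For fixed $(y,z)$, the components of $t\mapsto v(\Psi(t,y,z))$ are continuous and piecewise of degree at most $m$. By (6.2),

$$(v,\nabla p)=\int_\Sigma\int_{\mathbb T}\operatorname{sign}(t)\,v(\Psi(t,y,z))\cdot\mathbf N(t)\,dt\,dy\,dz=0 .$$

This proves Theorem 2.4. □
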